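# What a Hidden λ Is Worth: Sharp Lower Bounds for Human-Regularized Play in Repeated Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

DiL-piKL (Bakhtin et al., 2022) describes a player by a private type: the weight of a KL penalty toward a human anchor policy. Its regret after $T$ rounds is $O(\log T)$. We ask how much of this loss is unavoidable when the game, the anchors and the type distributions are known, and only the types are hidden. We study repeated two-player matrix games in which each type is drawn once and both penalties enter a zero-sum payoff. We assume that types lie in compact positive intervals on which no equilibrium policy equals its anchor. For arbitrary type distributions on both sides, we determine the value to second order. A player earns an explicit price for each nat of entropy in its type, measured at resolution $T^{-1/2}$. It follows that the leading term of the DiL-piKL bound, including its constant, is optimal in the worst case even for the weaker goal of earning the complete-information value. With finitely many types, that goal can be met with bounded loss.

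## 1 Introduction

In a known two-player zero-sum game there is nothing to learn, since a minimax policy secures the value from the first round. Human-regularized play changes this. In piKL (Jacob et al., 2022), each player pays a penalty for departing from an anchor policy, and the right policy depends on how heavily the opponent weighs its penalty.

Bakhtin et al. (2022) made this weight a private *type*. Their algorithm, DiL-piKL, assumes a commonly known distribution over types, and their Diplomacy agent plays a low type while modeling the others as unaware of it. They prove that a player of type $\mu$ has regret at most $\frac{W^2}{2\mu}\log T+O(1)$, where $W$ bounds the payoffs. This guarantee covers arbitrary opponents. In their model, however, only one number about the opponent is unknown, so one might expect a much smaller loss to be possible.

We determine how much smaller it can be. We let each player keep its type for $T$ rounds and compare the total payoff with what public types would give. For types in compact positive intervals, under a nondegeneracy condition, we obtain three conclusions.

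1. The difference is an explicitly weighted difference of the entropies of the two types, up to a lower-order error (Theorem 1).
2. One hidden number can force the entire loss $\frac{W^2}{2\mu}\log T$, up to a factor arbitrarily close to one (Corollary 2).
3. In particular games DiL-piKL can be far from optimal. With finitely many types the optimal loss is bounded, while that of DiL-piKL grows logarithmically (Proposition 1).

For one fixed game we also give bounds that match up to a constant uniformly as $\mu\to0$ (Theorem 2).

## 2 Background and Prior Work

Repeated zero-sum games with private types go back to Aumann and Maschler (1995) and Mertens and Zamir (1971). In finite games with observed actions, the total value is linear in $T$ up to $O(\sqrt T)$. Zamir (1971) gave examples with second terms of order $\sqrt T$ and $\log T$. Neyman (2013) bounded the second term using the entropy of the prior, and Sandomirskiy (2018) studied when it is bounded. Exact coefficients at the scale $\sqrt T$ are known for special classes (Mertens and Zamir, 1976; De Meyer, 2010), including market games with two informed players (De Meyer and Marino, 2004). Milzman and Maity (2026) study type concealment in linear-quadratic differential games. We know of no earlier second-order formula at the logarithmic scale for general priors on both sides.

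Logarithmic regret lower bounds are known for strongly convex losses (Abernethy et al., 2008) and have been studied for KL-regularized bandits (Ji et al., 2026). There the losses themselves are unknown. The cost of learning a parameter from passive data is described by Clarke and Barron (1990) and Haussler and Opper (1997). In our problem the data come from an opponent who chooses what to reveal and may imitate other types.

Our strategy combines two existing ideas. It releases its own type linearly around the posterior mean, as the insider does in Kyle (1985). It tracks the opponent's type with the Prod update (Cesa-Bianchi et al., 2007), using several learning rates as in van Erven and Koolen (2016) and a balancing step as in defensive forecasting (Vovk et al., 2005).

### 2.1 Regularized games

Let $A$ be a matrix with entries in $[-W,W]$. Let $\tau_1,\tau_2$ be anchors with full support, and write $K_i(\cdot)=D_{\rm KL}(\cdot\,\|\,\tau_i)$. Player 1, of type $\lambda>0$, maximizes
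$$g_{\lambda\mu}(x,y)=x^\top Ay-\lambda K_1(x)+\mu K_2(y),$$
and Player 2, of type $\mu>0$, minimizes it. Including both penalties is the usual convention for regularized zero-sum games over several rounds (e.g., Chen et al., 2026). It changes neither one-round best responses nor regret.

The function $g_{\lambda\mu}$ has a unique saddle point $(x_{\lambda\mu},y_{\lambda\mu})$, whose value we denote by $v(\lambda,\mu)$. It satisfies
$$x_{\lambda\mu}\propto\tau_1e^{Ay_{\lambda\mu}/\lambda},\qquad y_{\lambda\mu}\propto\tau_2e^{-A^\top x_{\lambda\mu}/\mu}.\tag{1}$$
Consequently, for every policy $y$,
$$g_{\lambda\mu}(x_{\lambda\mu},y)=v(\lambda,\mu)+\mu D_{\rm KL}(y\,\|\,y_{\lambda\mu}).\tag{2}$$

### 2.2 DiL-piKL

Let $\hat x_t$ be the empirical distribution of Player 1's actions $a_1,\dots,a_t$. With stepsize $\eta>0$, DiL-piKL assigns to type $\mu$ the policy
$$y_{t+1}\propto\exp\frac{-A^\top\hat x_t+\mu\log\tau_2}{\mu+1/(\eta t)}.\tag{3}$$
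Writing $A_a$ for row $a$, the regret is
$$\mathrm{Reg}_T=\sum_{t\le T}\big[A_{a_t}y_t+\mu K_2(y_t)\big]-\min_y\sum_{t\le T}\big[A_{a_t}y+\mu K_2(y)\big].$$
Theorem 1 of Bakhtin et al. (2022) bounds it by $\frac{W^2}{2\mu}\log T+O(1)$ for fixed $\eta$, and by $O(\sqrt T)$ for $\eta=T^{-1/2}$. Their planner redraws the type at each iteration. The bound holds for each type separately, so it also applies to a player whose type persists.

## 3 Repeated Play with Persistent Types

Types $\lambda\sim\beta_1$ and $\mu\sim\beta_2$ are drawn once, independently, from compact intervals $\Lambda_1,\Lambda_2\subset(0,\infty)$. In round $t$ the players choose policies $x_t,y_t$ as functions of their own types and the history $h_t$ of past actions. Actions $a_t\sim x_t$ and $b_t\sim y_t$ are then sampled independently and announced. Policies and penalties are not observed. The **excess** is
$$\mathcal E_T=\mathbb E\sum_{t=1}^T\big[g_{\lambda\mu}(x_t,y_t)-v(\lambda,\mu)\big].$$
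We write $R_T$ for either its sup-inf or its inf-sup over strategies. All our statements hold for both. Private randomization changes nothing, since our guarantees hold for each realization of it.

Because $g_{\lambda\mu}(x_t,y_{\lambda\mu})\le v(\lambda,\mu)$, comparing with the fixed policy $y_{\lambda\mu}$ gives
$$\mathcal E_T\le\mathbb E\,\mathrm{Reg}_T.\tag{4}$$
A lower bound on $R_T$ is therefore also a lower bound on the regret of every algorithm.

### 3.1 The price of information

**Assumption (N).** For all $(\lambda,\mu)\in\Lambda_1\times\Lambda_2$, we have $x_{\lambda\mu}\ne\tau_1$ and $y_{\lambda\mu}\ne\tau_2$.

If $A$ has rank at least two after its row and column means are removed, then (N) holds for almost all anchors. Indeed, $x_{\lambda\mu}=\tau_1$ forces $Ay_{\lambda\mu}$ to be constant, which confines $y_{\lambda\mu}$ to a set of codimension at least two. As $\mu$ varies, $\tau_2\propto y_{\lambda\mu}e^{A^\top\tau_1/\mu}$ then sweeps out a null set. The other case is symmetric.

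Fix $(\lambda,\mu)$ with saddle point $(x,y)$. Let $L_0^2(x)$ and $L_0^2(y)$ be the spaces of mean-zero functions of the players' actions. Inner products and norms refer to these spaces. Define
$$X_{\lambda\mu}=K_1(x)-\log(x/\tau_1)\in L_0^2(x),\qquad Y_{\lambda\mu}=K_2(y)-\log(y/\tau_2)\in L_0^2(y).$$
Both are nonzero under (N). Let $M:L_0^2(y)\to L_0^2(x)$ send $f$ to the centered version of $a\mapsto\sum_bA_{ab}y_bf_b$. Its operator and Hilbert–Schmidt norms satisfy $\|M\|\le\|M\|_{\rm HS}\le W$. Put
$$\gamma_1=\frac{\|X\|^2}{\langle X,(\lambda+MM^*/\mu)^{-1}X\rangle},\qquad\gamma_2=\frac{\|Y\|^2}{\langle Y,(\mu+M^*M/\lambda)^{-1}Y\rangle}.$$
The **prices** are
$$c_1(\lambda,\mu)=\gamma_1-\lambda,\qquad c_2(\lambda,\mu)=\gamma_2-\mu.$$
The number $\gamma_1$ is a weighted harmonic mean of the eigenvalues of $\lambda+MM^*/\mu$. Hence
$$0\le c_1\le\|M\|^2/\mu,\tag{5}$$
with equality on the right when Player 1 has two actions. The symmetric statement holds for $c_2$.

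### 3.2 Theoretical properties

Divide the real line into **cells** $[k/\sqrt T,(k+1)/\sqrt T)$. Let $\iota_i(z)=-\log\beta_i(\text{cell containing }z)$, and put
$$\mathcal H=2+\mathbb E\,\iota_1(\lambda)+\mathbb E\,\iota_2(\mu).$$
The two expectations are the entropies of the rounded types, so $\mathcal H\le\log T+O(1)$.

**Theorem 1.** *Under (N), there is a constant $C$ depending only on $A,\tau_1,\tau_2,\Lambda_1,\Lambda_2$ such that, for all $\beta_1,\beta_2$ and $T$,*
$$\Big|R_T-\mathbb E\big[c_1(\lambda,\mu)\,\iota_1(\lambda)-c_2(\lambda,\mu)\,\iota_2(\mu)\big]\Big|\le C\sqrt{\mathcal H\log\mathcal H}.$$

Call a distribution *$d$-regular* if, for $r\le1$, intervals of length $r$ have mass $O(r^d)$ and $O(r^{-d})$ of them cover its support. Finite support gives $d=0$, a bounded density gives $d=1$, and the Cantor measure gives $d=\log2/\log3$.

**Corollary 1.** *Under (N), if each $\beta_i$ is $d_i$-regular, then*
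$$R_T=\tfrac12\,\mathbb E[d_1c_1-d_2c_2]\log T+O\big(\sqrt{\log T\log\log T}\big).$$
*If both supports are finite, then $R_T=O(1)$.*

The remaining results take $\mu$ to be public, so that $R_T$ is what Player 2 loses by not knowing $\lambda$.

**Corollary 2 (the DiL-piKL constant is optimal).** *For all $W,\delta>0$ there is a $2\times2$ game with payoffs $\pm W$, and there are anchors, such that the following holds. If $\lambda$ is uniform on $[1,2]$ and $\mu>0$ is any public type, then for all large $T$,*
$$R_T\ge(1-\delta)\frac{W^2}{2\mu}\log T.$$

In individual games, DiL-piKL can lose much more than is necessary.

**Proposition 1.** *Suppose $\mu$ is public and Player 2 follows (3) with fixed $\eta$. If Player 1 plays $x_{\lambda\mu}$ in every round, then*
$$\mathcal E_T=\frac{\mathbb E\|M\|_{\rm HS}^2}{2\mu}\log T+O(1).$$

Thus DiL-piKL pays for the sum of the squared singular values of $M$. Under (N) with a $d_1$-regular prior, an optimal player pays for at most the largest one, multiplied by $d_1$. With finitely many types and $M\neq0$, this is a logarithmic loss against a bounded one.

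The gap can also be large when $d_1=1$. Take $A$ to be the $n\times n$ identity, $\tau_2$ uniform and $\tau_1$ nonuniform. By (1), a failure of (N) would make both equilibrium policies, and hence $\tau_1$, uniform. So (N) holds. As $\tau_1$ tends to uniform, all $n-1$ singular values of $M$ tend to $1/n$, and the ratio of the two leading coefficients tends to $n-1$.

The constant in Theorem 1 is not uniform as types approach zero. The next result covers that regime in one game. It shows that the $\sqrt T$ branch of the DiL-piKL bound is also forced by a single hidden number.

**Theorem 2.** *Consider matching pennies with payoffs $\pm1$, $\tau_1\propto(e,e^{-1})$, $\tau_2$ uniform, and $\lambda$ uniform on $[\frac14,\frac12]$. For every public $\mu>0$ and every $T$ with $\mu+T^{-1/2}\le\frac1{100}$,*
$$\frac{\Delta}{400}\le R_T\le2\Delta,\qquad\text{where }\Delta=\frac{\log(4+4\mu\sqrt T)}{\mu+T^{-1/2}}.$$

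## 4 Description of the Strategy

We describe Player 1's strategy for Theorem 1. Player 2's is symmetric. It has a small parameter $\varepsilon$ and a large constant $S$, both fixed in Appendix A.4.

Divide $\Lambda_1$ into $O(1/\varepsilon)$ intervals of length at most $\varepsilon$, called **blocks**. Let $B$ be the block containing $\lambda$, and let $\ell_B$ be a fixed point of $B$. Player 1 maintains the posterior mean $\ell_t=\mathbb E[\lambda\mid B,h_t]$ and an estimate $m_t\in\Lambda_2$ of the opponent's type. Write $x_t^0,y_t^0,X_t,Y_t$ for the equilibrium quantities at $(\ell_t,m_t)$.

### 4.1 Releasing one's own type

Player 1 plays
$$x_t(a)=x_t^0(a)\big[1+\theta_t(\lambda-\ell_t)X_t(a)\big],\tag{6}$$
with $\theta_t=1/\gamma_1(\ell_t,m_t)$. This is a probability vector for small $\varepsilon$, and its posterior average is $x_t^0$. The posterior can be computed without knowing Player 2's strategy, because Player 2's action probabilities do not depend on $\lambda$.

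### 4.2 Tracking the opponent's type

Let $\phi(z)$ be $z$ clipped to $[-\varepsilon,\varepsilon]$, and let $\psi(z)=z-\phi(z)$. Player 1 keeps weights on two families of functions on $\Lambda_2$.

- For each cell $Q$ with $\beta_2(Q)>0$, choose $\mu_Q\in Q\cap\Lambda_2$. Give initial weight $\beta_2(Q)/2$ to
$$f_Q(m)=\frac{\phi(\mu_Q-m)}{\gamma_2(\ell_B,\mu_Q)+S\varepsilon}.$$
- For each point $\nu$ of an $\varepsilon^2$-net of $\Lambda_2$ of size $N=O(\varepsilon^{-2})$, give initial weight $1/(2N)$ to
$$f_\nu(m)=\varepsilon\,\psi(\nu-m).$$

The estimate $m_t$ is the smallest root in $\Lambda_2$ of $\sum_fw_t(f)f(m)=0$. A root exists because every $f$ is continuous, nonnegative at the left endpoint and nonpositive at the right endpoint. After observing $b_t$, Player 1 sets
$$w_{t+1}(f)=w_t(f)\big[1+f(m_t)Y_t(b_t)\big].$$
For small $\varepsilon$ the weights stay positive, and by the choice of $m_t$ their sum stays equal to one. Along every history, therefore,
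$$\sum_{t\le T}\log\big[1+f(m_t)Y_t(b_t)\big]\le\log\frac1{w_1(f)}\qquad\text{for every }f.\tag{7}$$
The first family yields the exact price when $m_t$ is near $\mu$. The second limits what an opponent can gain by imitating distant types.

## 5 Discussion

The worst-case DiL-piKL guarantee cannot be improved in its leading term, even by a learner that knows everything except the opponent's type. In a given game satisfying (N), Theorem 1 gives the exact room for improvement. That improvement concerns the excess. We make no claim that our strategy has smaller regret.

The formula also identifies who benefits from secrecy. In a $2\times2$ game,
$$c_1-c_2=\|M\|^2\Big(\frac1\mu-\frac1\lambda\Big).$$
If both types have bounded densities and $\lambda>\mu$ always, the logarithmic term favors Player 1, who is tied more strongly to the human anchor.

Our results concern two-player matrix games with zero-sum accounting of the penalties. They do not cover Markov games, more players, or the general-sum repeated game in which each player ignores the other's penalty.

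## A Proof of Theorem 1

### A.1 One round of play

We write $x\cdot f=\sum_ax_af_a$.

**Lemma 1.** *The saddle point is smooth in $(\lambda,\mu)$, and*
$$\partial_\lambda v=-K_1(x_{\lambda\mu}),\quad\partial_\mu v=K_2(y_{\lambda\mu}),\quad\partial_\lambda^2v=\frac{\|X\|^2}{\gamma_1},\quad\partial_\mu^2v=-\frac{\|Y\|^2}{\gamma_2}.$$

*Proof.* By (1), the vectors $\lambda\log(x/\tau_1)-Ay$ and $\mu\log(y/\tau_2)+A^\top x$ vanish modulo constants. Write variations of $x,y$ as entrywise products $xp,yq$ with $p\in L^2_0(x)$ and $q\in L^2_0(y)$. The linearized system is
$$(p,q)\mapsto(\lambda p-Mq,\ \mu q+M^*p).$$
Its symmetric part is positive definite, so the implicit function theorem gives smoothness. The envelope theorem gives the first derivatives of $v$.

Differentiating the equilibrium equations in $\lambda$ gives $\lambda p-Mq=X$ and $\mu q+M^*p=0$. Hence $p=(\lambda+MM^*/\mu)^{-1}X$ and $\partial_\lambda^2v=\langle p,X\rangle=\|X\|^2/\gamma_1$. The last formula follows by exchanging the players. ∎

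The next identity separates the gain from one's own secret and the loss from the opponent's.

**Lemma 2.** *Let $\lambda$ be random with mean $\ell$, and fix $\mu,m$. Let $x^0,y^0,X,Y$ be the equilibrium quantities at $(\ell,m)$, and let $x^\lambda$ be policies with mean $x^0$. Then for every policy $y$,*
$$\mathbb E\big[g_{\lambda\mu}(x^\lambda,y)-v(\lambda,\mu)\big]=G-L,$$
*where*
$$G=\mathbb E\big[(\lambda-\ell)\,x^\lambda\!\cdot X-\lambda D_{\rm KL}(x^\lambda\|x^0)-v(\lambda,\mu)+v(\ell,\mu)\big],$$
$$L=(\mu-m)\,y\cdot Y-\mu D_{\rm KL}(y\|y^0)-D,\qquad D=\int_m^\mu(\mu-u)\,|\partial_\mu^2v(\ell,u)|\,du.$$

*Proof.* For every $x$ we have $K_1(x)=D_{\rm KL}(x\|x^0)+K_1(x^0)-x\cdot X$. Since $\mathbb E[x^\lambda\cdot X]=0$, this gives
$$\mathbb E\big[g_{\lambda\mu}(x^\lambda,y)-v(\lambda,\mu)\big]=G+g_{\ell\mu}(x^0,y)-v(\ell,\mu).$$
Next, $g_{\ell\mu}=g_{\ell m}+(\mu-m)K_2$. By (2) and the analogous expansion of $K_2$,
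$$g_{\ell\mu}(x^0,y)=v(\ell,m)+(\mu-m)K_2(y^0)+\mu D_{\rm KL}(y\|y^0)-(\mu-m)\,y\cdot Y.$$
By Lemma 1 and Taylor's formula, the first two terms sum to $v(\ell,\mu)+D$. ∎

Now fix $\mu$ and a strategy of Player 2. Suppose Player 1 uses (6) with arbitrary history-dependent $\theta_t$ and $m_t$. Let $\sigma_t^2$ be the posterior variance of $\lambda$, and put
$$F_t=\theta_t^2\|X_t\|^2,\qquad J_t=\mathbb E\big[D_{\rm KL}(x_t\|x_t^0)\mid h_t\big].$$

**Lemma 3.** *Suppose $|\theta_t(\lambda-\ell_t)X_t|\le\rho\le\frac12$ always. Then:*

*(a) $J_t\le F_t\sigma_t^2$ and $J_t=\frac12F_t\sigma_t^2(1+O(\rho))$.*

*(b) $\mathbb E\sum_{t\le T}J_t$ equals the mutual information $I(\lambda;h_{T+1})$.*

*(c) If $F_t\ge F>0$ always, then $\mathbb E\sigma_{T+1}^2\le1/(FT)$.*

*Proof.* (a) The function $u=\theta_t(\lambda-\ell_t)X_t$ has mean zero under $x_t^0$. The quantity $(1+u)\log(1+u)$ is at most $u+u^2$ and equals $u+u^2/2+O(|u|^3)$. Average over $a\sim x_t^0$ and over $\lambda$.

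(b) Given $h_t$, the action $a_t$ has law $x_t^0$, and $b_t$ is independent of $(\lambda,a_t)$. Apply the chain rule for mutual information.

(c) Bayes' rule multiplies the posterior by $1+\theta_t(\lambda-\ell_t)X_t(a_t)$. Hence $\ell_{t+1}=\ell_t+\theta_t\sigma_t^2X_t(a_t)$, and
$$\mathbb E[\sigma_{t+1}^2\mid h_t]=\sigma_t^2-F_t\sigma_t^4.$$
By Jensen's inequality, $z_t=\mathbb E\sigma_t^2$ satisfies $z_{t+1}\le z_t-Fz_t^2$. So $1/z_{t+1}\ge1/z_t+F$ as long as $z_{t+1}>0$. ∎

### A.2 The gain from one's own type

In this subsection and the next, Player 1 uses the strategy of Section 4. We condition on $B$ and fix a type $\mu$ with $\iota_2(\mu)<\infty$, together with any strategy of Player 2. Let $G_t,L_t,D_t$ be the terms of Lemma 2 conditional on $h_t$, and let $\delta_t=\mu-m_t$.

We assume that $\varepsilon$ is sufficiently small, that $T^{-1/2}\le\varepsilon$, and that $S\varepsilon\le1$. Constants $C$ and $O(\cdot)$ depend only on $A,\tau_i,\Lambda_i$, and in particular not on $S$. By (N), Lemma 1 and compactness, the equilibrium probabilities and the quantities $\|X\|,\|Y\|,\gamma_1,\gamma_2$ are Lipschitz in the types and lie between $1/C$ and $C$.

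Let $H_B$ be the entropy of the cell of $\lambda$ under $\beta_1(\cdot\mid B)$.

**Lemma 4.**
$$\mathbb E\sum_tG_t\ge\big(c_1(\ell_B,\mu)-C\varepsilon\big)H_B-C\varepsilon\,\mathbb E\sum_t\delta_t^2-C.$$

*Proof.* Evaluate $\gamma_1$ at $(\ell_t,m_t)$. Then
$$\theta_t\|X_t\|^2=\partial_\lambda^2v(\ell_t,m_t)=\gamma_1F_t.$$
Apply Lemma 3(a) with $\rho=C\varepsilon$, and expand $v(\cdot,\mu)$ to second order about the mean $\ell_t$. This gives
$$G_t=\gamma_1F_t\sigma_t^2-\tfrac12\ell_tF_t\sigma_t^2-\tfrac12\gamma_1F_t\sigma_t^2+O\big((\varepsilon+|\delta_t|)\sigma_t^2\big).$$
The main terms sum to $\frac12c_1(\ell_t,m_t)F_t\sigma_t^2$, which equals $c_1(\ell_B,\mu)J_t$ up to an error of the same form. Since $\sigma_t\le\varepsilon$, we have $|\delta_t|\sigma_t^2\le\varepsilon(\delta_t^2+\sigma_t^2)$. Also $\sigma_t^2\le CJ_t$. Therefore
$$G_t\ge\big(c_1(\ell_B,\mu)-C\varepsilon\big)J_t-C\varepsilon\delta_t^2.$$
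By Lemma 3(b), it remains to show that $|I(\lambda;h_{T+1})-H_B|\le C$.

Let $U=\lfloor\sqrt T\lambda\rfloor$ be the cell index. By Lemma 3(c), the integer $U-\lfloor\sqrt T\ell_{T+1}\rfloor$ has second moment at most $C$, and hence entropy at most $C$. So $H(U\mid h_{T+1})\le C$, which gives $I(\lambda;h_{T+1})\ge H_B-C$.

Conversely, two types of $B$ in the same cell use policies at KL divergence at most $C/T$ after every history. The laws of the histories they generate are therefore at divergence at most $C$. Thus $I(\lambda;h_{T+1}\mid U)\le C$, which gives $I(\lambda;h_{T+1})\le H_B+C$. ∎

### A.3 The loss from the opponent's type

**Lemma 5.** *If $S\ge C$, then*
$$\mathbb E\sum_tL_t\le\big(c_2(\ell_B,\mu)+(S+C)\varepsilon\big)\iota_2(\mu)-\Big(\frac SC-C\Big)\varepsilon\,\mathbb E\sum_t\delta_t^2+\frac C\varepsilon\log\frac1\varepsilon.$$

*Proof.* Let $Q$ be the cell of $\mu$, and let $\nu$ be a net point within $\varepsilon^2$ of $\mu$. Write
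$$\phi_t=\phi(\mu_Q-m_t),\qquad\psi_t=\psi(\nu-m_t),\qquad k_t=D_{\rm KL}(y_t\|y_t^0),$$
$$\gamma=\gamma_2(\ell_B,\mu_Q)+S\varepsilon,\qquad\gamma^*=\gamma_2(\ell_B,\mu),\qquad s^2=\|Y_{\ell_B\mu}\|^2.$$
We measure errors in units of
$$e_t=\varepsilon(\delta_t^2+k_t)+\frac1{\varepsilon T}.$$
We will use $|\psi_t|\le|\delta_t|$ and $|\phi_t|\le\min\{\varepsilon,\ |\delta_t|+T^{-1/2}\}$.

*Step 1: splitting $\delta_t$.* We have $|\phi(\delta_t)-\phi_t|\le T^{-1/2}$ and $|\psi(\delta_t)-\psi_t|\le\varepsilon^2$. The second difference vanishes when $|\delta_t|\le\varepsilon/2$. Hence
$$|\delta_t-\phi_t-\psi_t|\le T^{-1/2}+2\varepsilon|\delta_t|.$$
Since $y_t^0\cdot Y_t=0$, Pinsker's inequality gives $|y_t\cdot Y_t|\le C\sqrt{k_t}$. By the AM–GM inequality,
$$\delta_t\,y_t\cdot Y_t\le(\phi_t+\psi_t)\,y_t\cdot Y_t+Ce_t.\tag{8}$$

*Step 2: the net point.* Apply (7) to $f_\nu$, and use $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. This gives
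$$\mathbb E\sum_t\psi_t\,y_t\cdot Y_t\le\frac{\log2N}\varepsilon+C\varepsilon\,\mathbb E\sum_t\delta_t^2.\tag{9}$$

*Step 3: the cell.* Put $j_t=y_t\cdot\log(1+\phi_tY_t/\gamma)$. Then
$$\mathbb E\sum_tj_t\le\iota_2(\mu)+\log2,\qquad j_t\le k_t.\tag{10}$$
The first inequality is (7) for $f_Q$. The second holds because $k_t-j_t$ is the KL divergence of $y_t$ from the probability vector $y_t^0(1+\phi_tY_t/\gamma)$.

Expanding the logarithm gives
$$\phi_t\,y_t\cdot Y_t\le\gamma j_t+\frac{\phi_t^2}{2\gamma}\,y_t\cdot Y_t^2+C\varepsilon\phi_t^2.$$
By Pinsker's inequality and Lipschitz continuity,
$$y_t\cdot Y_t^2\le s^2+C\big(\sqrt{k_t}+|\delta_t|+\varepsilon\big).$$
The two bounds on $|\phi_t|$ give $\phi_t^2(\sqrt{k_t}+|\delta_t|+\varepsilon)\le Ce_t$. Also
$$\phi_t^2\le\phi(\delta_t)^2+2|\delta_t|T^{-1/2}+T^{-1}\le\phi(\delta_t)^2+Ce_t.$$
Restricting the integral defining $D_t$ to the points within $\varepsilon$ of $\mu$ can only decrease it. So Lemma 1 gives
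$$D_t\ge\frac{s^2}{2\gamma^*}\phi(\delta_t)^2-C\varepsilon\delta_t^2.$$
Combining these estimates,
$$\phi_t\,y_t\cdot Y_t\le\gamma j_t+\frac{\gamma^*}\gamma D_t+Ce_t.\tag{11}$$

*Step 4: summing.* Insert (8), (9) and (11) into the definition of $L_t$:
$$\mathbb E\sum_tL_t\le\mathbb E\sum_t\Big[\gamma j_t-(\mu-C\varepsilon)k_t-\frac{\gamma-\gamma^*}\gamma D_t+C\varepsilon\delta_t^2\Big]+\frac C\varepsilon\log\frac1\varepsilon.$$
We have $|\gamma-\gamma^*-S\varepsilon|\le C\varepsilon$, $\gamma\le C$ and $D_t\ge\delta_t^2/C$. So the last two terms in the bracket total at most $-(S/C-C)\varepsilon\delta_t^2$.

Since $j_t\le k_t$, the first two terms total at most $(\gamma-\mu+C\varepsilon)j_t$. This coefficient does not depend on $t$ and lies between $0$ and $c_2(\ell_B,\mu)+(S+C)\varepsilon$. The first inequality in (10) completes the proof. ∎

### A.4 Combining the bounds

Fix $S$ so large that the negative multiple of $\sum_t\delta_t^2$ in Lemma 5 cancels the corresponding error in Lemma 4. From now on $C$ may depend on this $S$. By Lemma 2, the excess is $\mathbb E\sum_t(G_t-L_t)$. Averaging over $B$ and $\mu$ shows that, against every strategy of Player 2,
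$$\mathcal E_T\ge\mathbb E\big[c_1(\ell_B,\mu)H_B-c_2(\ell_B,\mu)\iota_2(\mu)\big]-C\varepsilon\mathcal H-\frac C\varepsilon\log\frac1\varepsilon.$$
Here we used $\mathbb EH_B\le\mathbb E\iota_1(\lambda)$.

Let $Q$ now be the cell of $\lambda$. Then $H_B=\mathbb E[-\log\beta_1(Q\mid B)\mid B]$, and
$$-\log\beta_1(Q\mid B)-\iota_1(\lambda)=\log\beta_1(B)-\log\beta_1(B\mid Q).$$
The right side has expected absolute value at most $H(B)+H(B\mid Q)\le2\log(C/\varepsilon)$. So we may replace $H_B$ by $\iota_1(\lambda)$. Replacing $\ell_B$ by $\lambda$ in the prices then costs at most $C\varepsilon\mathcal H$.

Choose $\varepsilon=\varepsilon_0\sqrt{(\log\mathcal H)/\mathcal H}$ with a small constant $\varepsilon_0\le1/S$. Since $2\le\mathcal H\le\log T+C$, the requirement $T^{-1/2}\le\varepsilon$ holds once $T$ exceeds a constant. For smaller $T$ the theorem is immediate, because payoffs and prices are bounded. Player 1 therefore guarantees
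$$\mathcal E_T\ge\mathbb E[c_1\iota_1-c_2\iota_2]-C\sqrt{\mathcal H\log\mathcal H}.$$
The same argument applied to $-A^\top$ gives Player 2 a strategy that guarantees the matching upper bound. Both the sup-inf and the inf-sup lie between these two guarantees. ∎

## B Proofs of the Remaining Results

### B.1 Corollary 1

For a $d_i$-regular prior, the mass bound gives $\iota_i\ge\frac{d_i}2\log T-O(1)$. The covering bound gives $\mathbb E\iota_i\le\frac{d_i}2\log T+O(1)$. Together they imply
$$\mathbb E\Big|\iota_i-\frac{d_i}2\log T\Big|=O(1).$$
The prices are bounded, so Theorem 1 gives the formula. With finite supports $\mathcal H$ is bounded, so $R_T=O(1)$. ∎

### B.2 Corollary 2

Label the actions $\pm1$. Let $A_{ab}=Wab$, let $\tau_1(a)\propto e^{\alpha a}$ with $\alpha>0$, and let $\tau_2$ be uniform. By (1), the mean actions $\xi,\zeta$ at equilibrium satisfy
$$\xi=\tanh(\alpha+W\zeta/\lambda),\qquad\zeta=-\tanh(W\xi/\mu).$$
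If $\xi\le0$, then $\zeta\ge0$ and so $\xi>0$, a contradiction. It follows that
$$0<\xi<\tanh\alpha,\qquad-\alpha\lambda/W<\zeta<0.\tag{12}$$
In particular (N) holds. The doubly centered payoff is $W(a-\xi)(b-\zeta)$, so by (5),
$$\mu c_1=\|M\|^2=W^2(1-\xi^2)(1-\zeta^2).$$
By (12), this tends to $W^2$ as $\alpha\to0$, uniformly over $\lambda\in[1,2]$ and $\mu>0$. Apply Corollary 1 with $d_1=1$ and $d_2=0$. ∎

### B.3 Proposition 1

Fix $\lambda$, write $(x,y)$ for the saddle point, and put $z_t=A^\top(\hat x_t-x)$. By (2), the excess in round $t+1$ is $\mu D_{\rm KL}(y_{t+1}\|y)$. By (1) and (3), the logits of $y_{t+1}$ and $y$ differ by $-z_t/\mu+O(1/t)$. A second-order expansion gives
$$\mu D_{\rm KL}(y_{t+1}\|y)=\frac{\mathrm{Var}_y(z_t)}{2\mu}+O\big(|z_t|^3+|z_t|/t+t^{-2}\big).$$
The vector $z_t$ is an average of $t$ independent bounded centered vectors. So $\mathbb E\,\mathrm{Var}_y(z_t)=\|M\|_{\rm HS}^2/t$, and the remainder has expectation $O(t^{-3/2})$ uniformly in $\lambda$. Sum over $t$ and average over $\lambda$. ∎

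### B.4 Theorem 2

*Lower bound.* This is the game of B.2 with $W=\alpha=1$. By (12), $|\zeta|<\frac12$, so $\xi=\mu\operatorname{artanh}|\zeta|\le\mu\le\frac1{100}$. Also $X(a)=(1-\operatorname{artanh}\xi)(a-\xi)$. Hence
$$|X|\le2,\qquad\tfrac12\le\|X\|^2\le1,\qquad\|M\|^2\ge\tfrac12,$$
and Lemma 1 gives $\partial_\lambda^2v\le2\mu$.

Player 1 uses (6) without blocks, with $m_t=\mu$ and the constant $\theta=100(\mu+T^{-1/2})\le1$. Lemma 3 applies with $\rho=\frac12$. Since $m_t=\mu$, we have $L_t\le0$. Using $\lambda\le\frac12$, Lemma 3(a) and $\mu\le\theta/8$,
$$G_t\ge\big(\theta\|X_t\|^2-\tfrac12\theta^2\|X_t\|^2-\mu\big)\sigma_t^2\ge\tfrac14\theta\|X_t\|^2\sigma_t^2\ge\frac{J_t}{4\theta}.$$
Lemma 3(c) gives $\mathbb E\sigma_{T+1}^2\le2/(\theta^2T)$. The prior has differential entropy $\log\frac14$, and the Gaussian maximizes entropy for a given variance. Therefore
$$I(\lambda;h_{T+1})\ge\log\frac14-\frac12\log\frac{4\pi e}{\theta^2T}=\log\frac{\theta\sqrt T}{8\sqrt{\pi e}}\ge\log(4+4\mu\sqrt T).$$
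By Lemma 3(b), $\mathcal E_T\ge I(\lambda;h_{T+1})/(4\theta)\ge\Delta/400$.

*Upper bound.* This is a standard exponential-weights estimate. Define
$$\Phi(u,\omega)=\min_y\{u\cdot y+\omega K_2(y)\},\qquad u_t=\sum_{r\le t}A_{a_r},\qquad\omega_t=\frac1{\mu+T^{-1/2}}+\mu t.$$
Player 2 plays the minimizer $y_t$ in $\Phi(u_{t-1},\omega_t)$. Hoeffding's lemma gives
$$\Phi(u_t,\omega_t)-\Phi(u_{t-1},\omega_t)\ge A_{a_t}y_t-\frac1{2\omega_t}.$$
Using $y_t$ as a candidate in $\Phi(u_{t-1},\omega_{t-1})$ gives
$$\Phi(u_{t-1},\omega_t)-\Phi(u_{t-1},\omega_{t-1})\ge\mu K_2(y_t).$$
Sum both inequalities over $t$ and use $K_2\le\log2$. With $z=\mu\sqrt T$,
$$\mathrm{Reg}_T\le\omega_0\log2+\frac{\log(1+z+z^2)}{2\mu}\le\omega_0\Big[\log2+\Big(1+\frac1z\Big)\log(1+z)\Big].$$
The bracket is at most $\log\big(2e(1+z)\big)\le2\log(4+4z)$. By (4), $R_T\le2\Delta$. ∎
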